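\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb,a4wide}
\newtheorem{df}{Definition}[section]
\newtheorem{thm}[df]{Theorem}
\newtheorem{lem}[df]{Lemma}
\newtheorem{cor}[df]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\ha}{\hat\alpha}
\newcommand{\bg}{\mathbf g}

\begin{document}

\title[The Non-Spectral Harmonically Enriched Coarse Space]{Sharp Analysis of the Non-Spectral Harmonically Enriched Multiscale Coarse Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The non-spectral harmonically enriched multiscale coarse space (NSHEM) of Gander, Loneland and Rahman replaces the interface eigenfunctions of its spectral counterpart (SHEM) by responses to fixed loads, weighted with the coefficient. We determine what this costs, for additive Schwarz on uniform triangulations with square subdomains. Fix $H/h$, use $m\le H/h-4$ sine loads, and consider the coefficients whose $(m+1)$st interface eigenvalues are at least a small multiple of $(h/H)^2$, so that SHEM is robust. The worst condition number of NSHEM then grows exactly like the cube root of the contrast. It stays bounded for two materials, and three materials attain the cube root. No other fixed loads avoid this growth if they span at most $(H/h-5)/2$ dimensions. We find the exact exponent for every nonnegative power of the weight, and it vanishes only for the square root. For that weight we compute exactly the worst ratio between the interface approximation constants of NSHEM and SHEM with $m$ functions each. It is finite if and only if the loads form a Chebyshev system. For fixed $m$ its smallest possible order is $(H/h)^{m-1/2}$, which polynomial loads attain.
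\end{abstract}

\maketitle

\section{Introduction}

A two level Schwarz method for a high contrast problem converges well only if its coarse space captures the low energy functions that the subdomain solves cannot remove. Multiscale finite element functions achieve this for certain arrangements of inclusions \cite{GLS}. For general coefficients one adds local eigenfunctions, computed on subdomains \cite{GE}, from Dirichlet to Neumann maps \cite{DtN}, from generalized problems involving the overlap \cite{GenEO}, or on subdomain edges \cite{GLR,HKKR}. The condition number is then controlled by the first eigenvalue left out.

Several constructions try to do without eigenvalue problems. The coarse spaces of \cite{frugal,CHVH} work for many coefficients, but carry no general guarantee. Random sampling \cite{HMT,BS} approximates local spectral spaces with high probability for each given coefficient. A particularly simple proposal is due to Gander, Loneland and Rahman \cite{GLR}. Their spectral space SHEM uses $m$ eigenvectors of a tridiagonal problem $A\psi=\lambda B\psi$ on each interface. Their non-spectral space NSHEM uses instead the solutions of
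\[
A\phi=Bg
\]
for $m$ fixed loads $g$, such as sines or alternating step functions. The two spaces performed almost identically in their experiments, which they attribute to the coefficient dependent weight $B$ on the right. They prove a bound for SHEM only, and we know of no later analysis of NSHEM. We ask how much worse than SHEM it can be.

An informal calculation indicates the answer. Let an interface cross five layers with coefficients $\ha,1,K,1,\ha$, where $1\le K\le\ha$, and take $g=1$. The coarse space should contain a low energy function equal to one on the middle channel. Up to factors depending on the mesh, $\phi$ has a plateau of height $K$ there, and bumps of height one in the outer layers. When the plateau is scaled to one, the bumps cost the energy $\ha/K^2$. Leaving the channel to the subdomain solves costs $K$. One of these costs is bounded if $K=1$ or $K=\ha$, and the NSHEM experiments in \cite{GLR} use only these two values. For $K=\ha^{1/3}$, however, both costs equal $\ha^{1/3}$.

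We prove that this is exactly the worst case. More generally, we weight the loads with $B^\theta$, $\theta\ge0$, and obtain the exponent
\begin{equation}\label{eq:rho}
\rho(\theta):=\begin{cases}\frac12-\theta,&0\le\theta\le\frac12,\\[2pt] \frac{2\theta-1}{2\theta+1},&\theta\ge\frac12,\end{cases}
\end{equation}
see Table~\ref{tab}. The upper bounds are in Section~\ref{sec:analysis}. The lower bounds in Section~\ref{sec:sharp} concern the condition number itself, and hold for arbitrary fixed loads that span at most $(H/h-5)/2$ dimensions.

\begin{table}[h]\centering\small
\begin{tabular}{|l|c|c|c|c|}\hline
weight&none&$B^{1/2}$&$B$&$B$, two materials\\\hline
worst condition number&$\ha^{1/2}$&$1$&$\ha^{1/3}$&$1$\\\hline
\end{tabular}
\medskip
\caption{Exact growth with the contrast $\ha$, for fixed $H/h=n+1$ and $m\le n-3$ sine or polynomial loads, over all coefficients with $\lambda_{m+1}\ge1/(6n^2)$ on every interface.}\label{tab}
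\end{table}

In Section~\ref{sec:best} we take $\theta=\frac12$ and look for the best $m$ loads, as measured by the interface constant that enters the condition number bound. We give an exact formula for the worst loss against SHEM. For fixed $m$ this loss is of order $(H/h)^{2m-1/2}$ for sines and $(H/h)^{m-1/2}$ for polynomials, and no $m$ loads give a smaller order. For layers whose thickness is a fixed fraction of $H$, the loss of both families is bounded independently of $h$.

Two ingredients are classical. The splitting into low and high modes in Section~\ref{sec:analysis} follows the deterministic analysis of the range finder \cite{HMT}. Indeed, $\theta=\frac12$ corresponds to that algorithm applied to $B^{1/2}A^{-1}B^{1/2}$. The oscillation theory of Gantmacher and Krein \cite{GK} takes the place of randomness.

\section{Preliminaries}

\subsection{The Model Problem}
We divide $\Omega=(0,1)^2$ into squares of side $h$ and cut them by parallel diagonals. Let $V_h$ be the $P_1$ space with zero boundary values, and let
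\[
a(u,v)=\int_\Omega\alpha\nabla u\cdot\nabla v\,dx,\qquad 1\le\alpha\le\ha,
\]
with $\alpha$ constant on each triangle. On this mesh
\begin{equation}\label{eq:energy}
a(u,u)=\sum_{[x,y]}c_{xy}\,(u(x)-u(y))^2,
\end{equation}
where $[x,y]$ runs over the interior horizontal and vertical mesh segments, and $c_{xy}$ is the mean of $\alpha$ on the two adjacent triangles.

\subsection{Subdomains}
The subdomains $\Omega_1,\dots,\Omega_N$ are squares of side $H=(n+1)h\le\frac12$, with $n\ge2$. Enlarging $\Omega_i$ by $\delta$ on each side gives the open square $\Omega_i'$. Here $\delta$ is a multiple of $h$ with $h\le\delta\le H/2$. The space $V_i$ consists of the functions in $V_h$ that vanish outside $\Omega_i'$. Given a coarse space $V_0$, let $T$ be the sum of the $a$-orthogonal projections onto $V_0,\dots,V_N$. The Schwarz theory \cite[Chapter 2]{TW}, with four colors, gives
\begin{equation}\label{eq:schwarz}
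1\le\lambda_{\max}(T)\le5,\qquad
\frac1{\lambda_{\min}(T)}=\max_{u\ne0}\ \min_{\substack{u=\sum u_i\\ u_i\in V_i}}\ \frac{\sum_{i=0}^Na(u_i,u_i)}{a(u,u)} .
\end{equation}

\subsection{Eigenvalue Problems on Interfaces}
An interface $\Gamma$ is a side shared by two subdomains. Let $x_0,\dots,x_{n+1}$ be its nodes. We write $a_k$ for the larger value of $\alpha$ on the two triangles at the segment $[x_k,x_{k+1}]$, and $\beta_k$ for the sum of $\alpha$ over the six triangles at $x_k$. Vectors $v\in\R^n$ are extended by $v_0=v_{n+1}=0$, and $|v|$ is the Euclidean norm. We define symmetric matrices $A,B$ and three norms by
\[
|v|_A^2=v^TAv=\sum_{k=0}^na_k(v_{k+1}-v_k)^2,\qquad
|v|_B^2=v^TBv=\sum_{k=1}^n\beta_kv_k^2,\qquad
|v|_D=|B^{-1/2}Av|.
\]
Up to constant factors, $A$ and $B$ represent the two interface forms of \cite{GLR}. Since $\beta_k\ge a_{k-1}+a_k$ and $a_k\ge1$, we have
\begin{equation}\label{eq:norms}
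|v|_A^2\le2|v|_B^2,\qquad |v|_D^2\le2|v|_A^2,\qquad |v|\le n|v|_A .
\end{equation}
Let $\lambda_1<\dots<\lambda_n$ be the eigenvalues of $A\psi=\lambda B\psi$, and let $U_m$ be the span of the first $m$ eigenvectors. Throughout, $1\le m<n$.

\begin{lem}\label{lem:gap}
Suppose that $m$ nodes of $\Gamma$ can be marked so that every other interior node $x_k$ is joined to a marked node or an end point by segments with $a_i\ge\beta_k/6$. Then $\lambda_{m+1}\ge1/(6n^2)$.
\end{lem}
\begin{proof}
If $v$ vanishes at the marked nodes, the Cauchy--Schwarz inequality gives $\beta_kv_k^2\le6n|v|_A^2$ for each $k$. Sum over $k$ and use the max-min principle.
\end{proof}

\subsection{Sign Changes}
Let $\mathcal S_m$ be the set of vectors in $\R^n$ with at most $m-1$ sign changes, zeros being ignored. It is a finite union of closed orthants. For a subspace $G\subset\R^n$ with orthogonal projection $P_G$, put
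\[
\gamma_m(G):=\min\{|P_Gy|:\ y\in\mathcal S_m,\ |y|=1\}.
\]
Vectors $\bg_1,\dots,\bg_n\in\R^m$ form a \emph{Chebyshev system} if all determinants $\det(\bg_{k_1},\dots,\bg_{k_m})$ with $k_1<\dots<k_m$ are nonzero and of one sign. A space $G$ of dimension $m$ is a \emph{Chebyshev space} if the rows of a basis matrix form such a system. We use three known facts.
\begin{itemize}
\item[(F1)] $U_m\subset\mathcal S_m$. This is the oscillation theorem for Jacobi matrices \cite[Chapter II]{GK}.
\item[(F2)] A space $G$ of dimension $m$ is a Chebyshev space if and only if $G^\perp\cap\mathcal S_m=\{0\}$, that is, $\gamma_m(G)>0$. See \cite[Chapter V]{GK} or \cite[Corollary 1.12]{Karp}.
\item[(F3)] Suppose that for each $s\le m$ the determinants formed from the first $s$ components of $s$ consecutive vectors $\bg_k$ are nonzero and of one sign. Then the $\bg_k$ form a Chebyshev system. This is Fekete's lemma \cite[Chapter 2]{Pinkus}, applied for $s=2,\dots,m$.
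\end{itemize}

\section{Construction of the Coarse Space}

\subsection{Harmonic Enrichment}
A sequence $q_0,\dots,q_{n+1}$ has \emph{constant flux} if $a_k(q_{k+1}-q_k)$ does not depend on $k$. In that case
\begin{equation}\label{eq:flux}
\sum_{k=0}^na_k(q_{k+1}-q_k)(v_{k+1}-v_k)=0\qquad\text{for all }v\in\R^n.
\end{equation}
Choose a space $W_\Gamma\subset\R^n$ for each interface. The coarse space $V_0$ consists of the $u\in V_h$ that are discrete harmonic in every $\Omega_i$, and whose trace on every $\Gamma$ is a constant flux sequence plus an element of $W_\Gamma$. The choice $W_\Gamma=\{0\}$ gives the multiscale coarse space, and $W_\Gamma=U_m$ gives SHEM$_m$.

\subsection{Non-Spectral Basis Functions}
\begin{df}
Let $G\subsetneq\R^n$ be a space of loads that does not depend on $\alpha$, and let $\theta\ge0$. The coarse space $\mathrm{NSHEM}(G,\theta)$ is given by $W_\Gamma=A^{-1}B^\theta G$ on every interface.
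\end{df}
The method of \cite{GLR} has $\theta=1$. With $t_k=k/(n+1)$, its \emph{sine loads} are $\sin(l\pi t_k)$, $l=1,\dots,m$. Its $l$th \emph{alternating load} takes the values $1,-1,1,\dots$ on $[0,\frac1l],(\frac1l,\frac2l],\dots$. We also use the \emph{polynomial loads} $1,t_k,\dots,t_k^{m-1}$.

\begin{lem}\label{lem:loads}
Let $G$ be spanned by $m$ polynomial loads and $\nu=m-1$, or by $m$ sine loads and $\nu=2m-1$. Then $G$ is a Chebyshev space, and $1/\gamma_m(G)\le\sqrt n\,(2n+2)^\nu$.
\end{lem}
\begin{proof}
Let $y\in\mathcal S_m$. Separate its groups of constant sign by points $\tau_1,\dots,\tau_p$, $p\le m-1$, each midway between two consecutive $t_k$. In the two cases take
\[
g(t)=\pm\prod_i(t-\tau_i),\qquad
g(t)=\pm\sin\pi t\,\prod_i\sin\frac{\pi(t+\tau_i)}2\,\sin\frac{\pi(t-\tau_i)}2 .
\]
The second function is $\sin\pi t$ times a polynomial of degree $p$ in $\cos\pi t$. Hence $(g(t_k))_k\in G$ in both cases, and we choose the sign so that $g(t_k)y_k\ge0$. Let $d_k$ be the distance from $t_k$ to $\{0,\tau_1,\dots,\tau_p,1\}$. Each factor of $g(t_k)$ has modulus between $d_k$ and $1$. Testing $y$ with $g$ gives
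\begin{equation}\label{eq:test}
|P_Gy|\ge n^{-1/2}\sum_kd_k^{\,\nu}|y_k| .
\end{equation}
Now use $d_k\ge1/(2n+2)$ and (F2).
\end{proof}

\section{Analysis of the Preconditioner}\label{sec:analysis}

We measure an enrichment by its \emph{interface approximation constant}
\[
\sigma_\Gamma:=\max_{v\ne0}\ \min_{\phi\in W_\Gamma}\frac{|v-\phi|_B^2}{|v|_A^2}.
\]
For SHEM$_m$ it equals $1/\lambda_{m+1}$, the smallest value possible in dimension $m$. The next lemma therefore extends the bound of \cite{GLR} to any enrichment.

\begin{lem}[Stable Decomposition]\label{lem:stable}
With $\sigma=\max_\Gamma\sigma_\Gamma$ we have $\kappa(T)\le20+120\,\sigma$.
\end{lem}
\begin{proof}
Write the trace of $u\in V_h$ on $\Gamma$ as $q_\Gamma+v_\Gamma$, with $q_\Gamma$ of constant flux and $v_\Gamma\in\R^n$. By \eqref{eq:flux} and \eqref{eq:energy}, $\sum_\Gamma|v_\Gamma|_A^2\le2a(u,u)$. Let $\phi_\Gamma\in W_\Gamma$ be closest to $v_\Gamma$ in $|\cdot|_B$. Let $w\in V_h$ equal $v_\Gamma-\phi_\Gamma$ at the interior nodes of each $\Gamma$, and zero at all other nodes. Assigning each interface to one of its two subdomains splits $w$ into $\sum w_i$ with $w_i\in V_i$. The weights $c_{xy}$ at a node $x_k$ add up to at most $\beta_k$. Thus both $a(w,w)$ and $\sum a(w_i,w_i)$ are at most
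\[
2\sum_\Gamma|v_\Gamma-\phi_\Gamma|_B^2\le4\sigma\,a(u,u).
\]
Decompose $u-w=u_0+\sum y_i$ $a$-orthogonally, with $u_0$ discrete harmonic and $y_i$ vanishing outside $\Omega_i$. Then $u_0\in V_0$, and $u_i=y_i+w_i$ gives
\[
\sum_{i=0}^Na(u_i,u_i)\le2a(u-w,u-w)+2\sum_ia(w_i,w_i)\le(4+24\sigma)\,a(u,u).
\]
The claim follows from \eqref{eq:schwarz}.
\end{proof}

\begin{lem}\label{lem:dual}
For $\mathrm{NSHEM}(G,\theta)$,
\[
\sigma_\Gamma=\max\{|z|_A^2/|z|_D^2:\ z\ne0,\ B^\theta z\perp G\}.
\]
\end{lem}
\begin{proof}
The vectors $B$-orthogonal to $W_\Gamma$ are the $B^{-1}Az$ with $B^\theta z\perp G$, and $|B^{-1}Az|_B=|z|_D$. Hence the $B$-distance from $v$ to $W_\Gamma$ is the maximum of $z^TAv/|z|_D$ over these $z$. Now maximize over $|v|_A=1$.
\end{proof}

\begin{thm}\label{thm:upper}
Let $\gamma=\gamma_m(G)>0$, $\Lambda=\lambda_{m+1}$, and $\rho=\rho(\theta)$ as in \eqref{eq:rho}. Then $\mathrm{NSHEM}(G,\theta)$ satisfies
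\begin{align}
\sigma_\Gamma&\le\Lambda^{-1}+\ha^{\rho}(\gamma\Lambda)^{-1}&&\text{if }\theta<\tfrac12,\label{eq:u1}\\
\sigma_\Gamma&\le\tfrac12(1+\gamma^{-1})\,\Lambda^{-1}&&\text{if }\theta=\tfrac12,\label{eq:u2}\\
\sigma_\Gamma&\le\Lambda^{-1}+(6n^2\ha)^{\rho}(\gamma\Lambda)^{\rho-1}&&\text{if }\theta>\tfrac12,\label{eq:u3}\\
\sigma_\Gamma&\le\Lambda^{-1}+6n^2+\sqrt6\,(\gamma\Lambda)^{-1}&&\text{if $\theta=1$ and $\alpha$ takes only the values $1,\ha$.}\label{eq:u4}
\end{align}
The same bounds hold with any $\gamma>0$ such that $|P_Gy|\ge\gamma|y|$ for all $y\in B^\theta U_m$.
\end{thm}
\begin{proof}
By (F1), $B^\theta U_m\subset\mathcal S_m$, so it suffices to prove the last assertion. Let $B^\theta z\perp G$ and $|z|_D=1$. Write $z=s+t$, with $s\in U_m$ and $t$ in the span of the remaining eigenvectors. This splitting is orthogonal in the $A$, $B$ and $D$ norms. With $x:=|s|_A^2$, the eigenvector expansion and the Cauchy--Schwarz inequality give
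\begin{equation}\label{eq:st}
|t|_A^2\le|t|_D^2/\Lambda,\qquad|t|_B\le|t|_D/\Lambda,\qquad x\le|s|_B|s|_D\le|s|_B .
\end{equation}
In particular $|z|_A^2\le\Lambda^{-1}+x$. Since $P_GB^\theta s=-P_GB^\theta t$, we also have
\begin{equation}\label{eq:key}
\gamma|B^\theta s|\le|B^\theta t| .
\end{equation}
We now use $6\le\beta_k\le6\ha$ to bound $|z|_A^2$. Lemma~\ref{lem:dual} then gives the claims.

If $\theta<\frac12$, then $|s|_B\le(6\ha)^{\rho}|B^\theta s|$ and $|B^\theta t|\le6^{-\rho}|t|_B$. Hence $x\le\ha^\rho/(\gamma\Lambda)$, which gives \eqref{eq:u1}.

If $\theta>\frac12$, then \eqref{eq:key} yields $|B^\theta s|^2\le(6\ha)^{2\theta-1}(\gamma\Lambda)^{-2}$. By H\"older's inequality and \eqref{eq:norms},
\[
x^{4\theta}\le|s|_B^{4\theta}\le|B^\theta s|^2\,|s|^{4\theta-2}\le(6n^2\ha\,x)^{2\theta-1}(\gamma\Lambda)^{-2}.
\]
Solving for $x$ gives \eqref{eq:u3}.

In the case \eqref{eq:u4}, each $\beta_k$ equals $6$ or is at least $\ha$. Therefore
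\[
x^2\le|s|_B^2\le6|s|^2+\ha^{-1}|Bs|^2\le6n^2x+6(\gamma\Lambda)^{-2},
\]
and $x\le6n^2+\sqrt6/(\gamma\Lambda)$.

If $\theta=\frac12$, then
\[
|s|_B^2=(B^{1/2}z)^T(I-P_G)B^{1/2}s\le\sqrt{1-\gamma^2}\,|z|_B|s|_B .
\]
Thus $|s|_B\le\omega|t|_B$ with $\omega=\sqrt{\gamma^{-2}-1}$. By \eqref{eq:st} and $|s|_D^2+|t|_D^2=1$,
\[
\Lambda|z|_A^2\le|t|_D^2+\omega|s|_D|t|_D\le\tfrac12\bigl(1+\sqrt{1+\omega^2}\bigr),
\]
which gives \eqref{eq:u2}.
\end{proof}

The bound \eqref{eq:u4} accounts for the independence of the contrast that was observed in \cite{GLR} with sine loads.

\section{Sharpness in the Contrast}\label{sec:sharp}

A large $\sigma_\Gamma$ does not by itself imply a large condition number, because the vertex functions or the overlap might compensate. To exclude this we use a functional that vanishes on the whole coarse space.

Fix an interface $\Gamma$ on a vertical line, and numbers $a_0,\dots,a_n\ge1$. The corresponding \emph{layered coefficient} equals $a_k$ on the rectangle that extends $[x_k,x_{k+1}]$ by $\delta$ to the left and to the right, and equals $1$ outside these rectangles. Then $\beta_k=3(a_{k-1}+a_k)$ on $\Gamma$.

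Every other interface has $\lambda_1\ge1/(6n^2)$, by the argument of Lemma~\ref{lem:gap} with no marked node. Indeed, a node there has either $\beta_k=6$, or it lies on the outer side of the first or last rectangle. In the second case it is joined along that side to an end point of $\Gamma$.

\begin{lem}\label{lem:lower}
Let $\alpha$ be layered, $z\neq0$ and $B^\theta z\perp G$. Then $\mathrm{NSHEM}(G,\theta)$ satisfies
\[
\kappa(T)\ge\frac1{180\,n^3}\,\frac{|z|_A^2}{|z|_*^2},\qquad\text{where }|z|_*^2:=|z|_D^2+a_0z_1^2+a_nz_n^2 .
\]
\end{lem}
\begin{proof}
Define
\begin{align*}
F(u)&=\sum_{k=0}^na_k(z_{k+1}-z_k)\bigl(u(x_{k+1})-u(x_k)\bigr)\\
&=\sum_{k=1}^n(Az)_ku(x_k)-a_0z_1u(x_0)-a_nz_nu(x_{n+1}).
\end{align*}
By \eqref{eq:flux} and $z^TA(A^{-1}B^\theta g)=0$ for $g\in G$, the functional $F$ vanishes on $V_0$.

It is nonzero on at most six local spaces. A function $u_i$ in one of them vanishes on one of the two vertical lines at distance $\delta$ from $\Gamma$. The horizontal path from $x_k$ to that line has at most $n$ segments. Their weights in \eqref{eq:energy} are $\beta_k/6$ for $1\le k\le n$. At the end points they are at least $a_0/2$ and $a_n/2$, unless the end point lies on $\partial\Omega$, where $u_i=0$. Hence
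\[
\sum_{k=1}^n\beta_ku_i(x_k)^2+a_0u_i(x_0)^2+a_nu_i(x_{n+1})^2\le6n\,a(u_i,u_i).
\]
By the Cauchy--Schwarz inequality, every decomposition $u=\sum u_i$ satisfies
\[
F(u)^2\le36n\,|z|_*^2\sum_ia(u_i,u_i).
\]
Let $u$ equal $z_k$ at the nodes that are level with $x_k$ and within distance $\delta$ of it, and zero at all other nodes. Then $F(u)=|z|_A^2$ and
\[
a(u,u)\le(2\delta/h+1)|z|_A^2+2|z|^2\le5n^2|z|_A^2 .
\]
Insert this $u$ into \eqref{eq:schwarz}.
\end{proof}

\begin{thm}[Three Materials]\label{thm:lower}
Let $\theta\ne\frac12$, let $r=\dim G$, and let $\ell\ge1$ be an integer. Assume that
\begin{itemize}
\item[(a)] $(r+1)(3\ell-1)\le n-2\ell$, or
\item[(b)] $G$ is a Chebyshev space and $\max(r,\ell)\le n+1-4\ell$.
\end{itemize}
For every $\ha\ge1$ there is a layered coefficient with at most three values in $[1,\ha]$, and layers of thickness at least $\ell h$, such that $\lambda_2\ge1/(6n^2)$ on every interface and
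\[
\kappa(T)\le20+720n^2\ \text{ for }\mathrm{SHEM}_1,\qquad
\kappa(T)\ge c\,\ha^{\rho(\theta)}\ \text{ for }\mathrm{NSHEM}(G,\theta).
\]
Here $c>0$ depends only on $n$, $G$ and $\theta$.
\end{thm}
\begin{proof}
In this proof $C$ depends only on $n,G,\theta$. Let $\bg_k$ be the rows of a basis matrix of $G$. Call $k$ a pivot if $\bg_k\notin\operatorname{span}\{\bg_i:i>k\}$. There are exactly $r$ pivots. We choose a set
\[
J=\{j+1,\dots,j+3\ell-1\}\subset\{\ell+1,\dots,n-\ell\}
\]
without pivots. Under (a) this is possible because there are $r+1$ disjoint candidates. Under (b) the pivots are the last $r$ indices, and $j=\ell$ works. Each row in $J$ is then a combination of the rows with $k\ge j+3\ell$. So for every $y$ supported in $J$ there is a $y'$ supported in $\{k\ge j+3\ell\}$ with
\[
y+y'\perp G,\qquad|y'|\le C|y|.
\]

The four nodes with indices $j,j+\ell,j+2\ell,j+3\ell$ divide $\Gamma$ into five layers. Let $f\in\R^n$ be zero on the outer layers, one on the middle layer, and linear on the other two. If $a_k$ is constant on each layer, then $Af$ is supported at the four nodes. Put
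\[
y=B^\theta f,\qquad\zeta=B^{-\theta}y',\qquad z=f+\zeta .
\]
Then $B^\theta z\perp G$, and $z=f$ on the second layer. Since $f_1=f_n=0$, and $|\zeta|_*^2\le3|\zeta|_A^2\le6|\zeta|_B^2$ by \eqref{eq:norms}, we have
\[
|z|_*^2\le2|f|_D^2+12\sum_k\beta_k^{1-2\theta}(y'_k)^2 .
\]

For $\theta>\frac12$ give the layers the values $\ha,1,K,1,\ha$ with $K=\ha^{\rho(\theta)}$. At the four nodes $|(Af)_k|\le1$ and $\beta_k\ge3K$. Moreover $\beta_k\le6K$ on $J$, and $\beta_k\ge3\ha$ on the support of $y'$. Thus
\[
|z|_*^2\le C\bigl(K^{-1}+\ha^{1-2\theta}K^{2\theta}\bigr)=2C/K,\qquad|z|_A^2\ge1/\ell .
\]

For $\theta<\frac12$ take the values $\ha,K,\ha,1,1$ with $K=\ha^{1/2+\theta}$. At the first two of the four nodes $|(Af)_k|\le K$ and $\beta_k\ge3\ha$, and at the other two $|(Af)_k|\le1$. Moreover $|y|\le C\ha^\theta$, and $\beta_k=6$ on the support of $y'$. Thus
\[
|z|_*^2\le C\bigl(K^2/\ha+1+\ha^{2\theta}\bigr)\le3C\ha^{2\theta},\qquad|z|_A^2\ge K/\ell .
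\]

In both cases Lemma~\ref{lem:lower} gives the lower bound. Lemma~\ref{lem:gap} applies on $\Gamma$ with the single marked node $x_{j+\ell}$: join the nodes of the middle layer to it, and each other node to the end point on its side. Lemma~\ref{lem:stable} then gives the bound for SHEM$_1$.
\end{proof}

With $\ell=1$, the theorem covers arbitrary loads for $r\le(n-4)/2$, and sine loads for $r\le n-3$. At the ratio $H=16h$ used in \cite{GLR}, twelve of the fifteen available sine loads therefore fail to give robustness where one eigenfunction suffices. Combining Lemma~\ref{lem:stable} with Theorems~\ref{thm:upper} and~\ref{thm:lower} gives the exact exponent.

\begin{cor}\label{cor:main}
Let $G$ be a Chebyshev space of dimension $m\le n-3$, and let $\theta\ge0$. Let $\kappa^*(\ha)$ be the supremum of $\kappa(T)$ for $\mathrm{NSHEM}(G,\theta)$ over all $1\le\alpha\le\ha$ with $\lambda_{m+1}\ge1/(6n^2)$ on every interface. Then
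\[
c\,\ha^{\rho(\theta)}\le\kappa^*(\ha)\le C\,\ha^{\rho(\theta)},
\]
with $c,C>0$ depending only on $n$, $G$ and $\theta$. In particular the exponent is $\frac13$ for $\theta=1$, and it is zero only for $\theta=\frac12$.
\end{cor}

The alternating loads can fail with only two materials. The next result includes the parameters $r=3$, $H=16h$ of \cite{GLR}.

\begin{thm}
Let $G$ be spanned by the first $r$ alternating loads, with $2\le r\le(n+1)/5$, and let $\theta\ge0$. For every $\ha\geq1$ there is a coefficient with values in $\{1,\ha\}$ such that $\kappa(T)\le20+720n^2$ for $\mathrm{SHEM}_2$, but $\kappa(T)\ge\ha/(120n^3)$ for $\mathrm{NSHEM}(G,\theta)$.
\end{thm}
\begin{proof}
Take the layered coefficient with $a_1=a_3=a_5=1$ and all other $a_k=\ha$. Lemma~\ref{lem:gap} applies with $x_2$ and $x_4$ marked. We have $\beta_1=\dots=\beta_6=3(\ha+1)$, and all loads are constant on $t_1,\dots,t_5$. So $z=(0,1,1,-1,-1,0,\dots,0)^T$ satisfies $B^\theta z\perp G$. Since $|z|_A^2=6$ and $|z|_*^2=4/(\ha+1)$, Lemma~\ref{lem:lower} gives the claim.
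\end{proof}

\section{Optimal Loads}\label{sec:best}

From now on $\theta=\frac12$ and $\dim G=m$. We study the worst loss against SHEM$_m$,
\[
L(G):=\sup_\alpha\ \lambda_{m+1}\,\sigma_\Gamma ,
\]
where $\alpha$ ranges over coefficients of any contrast. This ratio compares the interface constants of the two methods, and hence their bounds in Lemma~\ref{lem:stable}. Lower bounds for it are not claimed as lower bounds for $\kappa(T)$.

\subsection{An Exact Formula}
Let $Q\in\R^{n\times m}$ have orthonormal columns spanning $G$, and let $Q_J$ be its submatrix with rows in $J$.

\begin{thm}\label{thm:exact}
If $G$ is not a Chebyshev space, then $L(G)=\infty$. If it is, then
\[
L(G)=\frac12\Bigl(1+\frac1{\gamma_m(G)}\Bigr)=\frac12\Bigl(1+\max_{|J|=m}\|Q_J^{-1}\|_2\Bigr).
\]
\end{thm}
The maximum on the right is familiar from bounds for weighted least squares projections \cite{Stewart,OLeary}.
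\begin{proof}
\emph{Step 1: the matrices that occur.} With $S=B^{-1/2}AB^{-1/2}$, Lemma~\ref{lem:dual} reads
\begin{equation}\label{eq:S}
\lambda_{m+1}\sigma_\Gamma=\lambda_{m+1}(S)\max_{0\ne w\perp G}\frac{w^TSw}{|Sw|^2}.
\end{equation}
The right side is unchanged when $S$ is multiplied by a positive number. We show that it is at most $L(G)$ for every positive definite tridiagonal $S$ with nonpositive off-diagonal entries. By continuity we may assume that the entries next to the diagonal are negative.

We use the classical realization of such a matrix as a string of masses. The vector $p=S^{-1}(e_1+e_n)$ is positive. The matrix $A=\operatorname{diag}(p)\,S\operatorname{diag}(p)$ has row sums $p_1,0,\dots,0,p_n$, so it comes from positive numbers $a_0,\dots,a_n$. Set $\alpha=a_k$ on both triangles at $[x_k,x_{k+1}]$. Each interior node $x_k$ lies in two more triangles, which meet $\Gamma$ nowhere else. For small $\varepsilon>0$ we can choose positive values on them so that $\beta_k=p_k^2/\varepsilon$. Then $B^{-1/2}AB^{-1/2}=\varepsilon S$. Extend $\alpha$ by any positive value and scale it so that $\alpha\ge1$.

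\emph{Step 2: a lower bound.} Let $P$ be the orthogonal projection onto the span of $m$ nonzero nonnegative vectors with disjoint supports, each support being one index or two adjacent indices. Let $y$ be a unit vector in its range with $c:=|P_Gy|<1$. We claim that
\begin{equation}\label{eq:Llow}
L(G)\ge\tfrac12(1+1/c).
\end{equation}
For $0<\mu<1$, Step 1 applies to $S=I-(1-\mu)P$, and $\lambda_{m+1}(S)=1$. Let $w$ be the unit vector along $y-P_Gy$. Then $w\perp G$ and $|Pw|\ge w^Ty=\sqrt{1-c^2}$, so $b:=|(I-P)w|\le c$. By \eqref{eq:S},
\[
L(G)\ge\frac{\mu(1-b^2)+b^2}{\mu^2(1-b^2)+b^2}.
\]
If $b>0$, the choice $\mu=b/(1+b)$ gives $\frac12(1+1/b)$. If $b=0$, let $\mu\to0$. This proves \eqref{eq:Llow}.

\emph{Step 3: $G$ is not a Chebyshev space.} If some $Q_J$ is singular, there is a unit vector $y\perp G$ supported in $J$. Otherwise $\det Q_J$ takes both signs. Any two sets $J$ are connected by moves that shift one index to an adjacent free index, so the sign changes under some move $k\to k+1$. A convex combination of rows $k$ and $k+1$ is then linearly dependent on the other $m-1$ rows. In both cases Step 2 applies with $c=0$.

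\emph{Step 4: $G$ is a Chebyshev space.} Let $y$ attain $\gamma_m(G)$, and let $\mathcal O\subset\mathcal S_m$ be a closed orthant containing $y$. The polyhedron
\[
\{y'\in\mathcal O:\ Q^Ty'=Q^Ty\}
\]
is bounded by (F2). The convex function $|y'|$ attains its maximum at a vertex, and a vertex has at most $m$ nonzero entries. Hence $\gamma_m(G)$ is attained at a vector with at most $m$ nonzero entries. All such vectors lie in $\mathcal S_m$, so $1/\gamma_m(G)=\max_J\|Q_J^{-1}\|_2$. Since $\sum_k|P_Ge_k|^2=m<n$, we have $\gamma_m(G)<1$. Thus \eqref{eq:Llow} holds with $c=\gamma_m(G)$, and \eqref{eq:u2} is the reverse inequality.
\end{proof}

\subsection{The Optimal Order}
To bound $L(G)$ from below for all $G$, we show that consecutive vectors in any Chebyshev system are typically at least as close to dependent as they are for polynomials.

\begin{lem}\label{lem:curve}
For each $m\ge2$ there is a constant $C_m$ with the following property. Let $\bg_1,\dots,\bg_n\in\R^m$, $n\geq m$, be a Chebyshev system, let $\|\cdot\|$ be any norm, and put
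\[
J_k=\{k,\dots,k+m-1\},\qquad
\varepsilon_k=\min_{y\ne0}\frac{\|\sum_{t\in J_k}y_t\bg_t\|}{\sum_{t\in J_k}|y_t|\,\|\bg_t\|}.
\]
Then $\sum_{k=1}^{n-m+1}\varepsilon_k^{1/(m-1)}\le C_m$.
\end{lem}
\begin{proof}
We use induction on $m$. Positive scaling of the vectors changes nothing, so let $\|\bg_k\|=1$. Choose $p_1<\dots<p_m$ with $|\det(\bg_{p_1},\dots,\bg_{p_m})|$ maximal, and write
\[
\bg_k=\sum_j\xi_j(k)\,\bg_{p_j}.
\]
By Cramer's rule, $|\xi_j(k)|\le1$.

Removing $p_1,\dots,p_m$ from $\{1,\dots,n\}$ leaves at most $m+1$ intervals, which we call gaps. On a gap, any $s$ of the functions $\xi_j$ have all their ordered $s\times s$ minors nonzero and of one sign. Indeed, up to a fixed factor, such a minor is the determinant of $s$ vectors $\bg_k$ from the gap together with the $m-s$ vectors $\bg_{p_j}$ of the omitted functions. In particular, on a gap each $\xi_j$ has constant sign, and each ratio $|\xi_j/\xi_i|$ with $j\neq i$ is monotone. So each gap splits into at most $m$ intervals, on each of which one $|\xi_i|$ is the largest. The number of windows $J_k$ that lie in none of these intervals is bounded in terms of $m$, and $\varepsilon_k\le1$. It therefore suffices to sum over the windows in one interval $I$, with its index $i$.

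For $t\in I$ put $\mathbf f_t=(\xi_j(t)/\xi_i(t))_{j\ne i}\in[-1,1]^{m-1}$, and for $t,t+1\in I$ put $\mathbf d_t=\mathbf f_{t+1}-\mathbf f_t$. Monotonicity gives
\begin{equation}\label{eq:var}
\sum_t\|\mathbf d_t\|_1\le2(m-1).
\end{equation}
The determinant of the first $s$ components of $s$ consecutive $\mathbf d_t$ equals that of the first $s+1$ components of $s+1$ consecutive vectors $(1,\mathbf f_t)$. By the previous paragraph these determinants are nonzero and of one sign. By (F3), the $\mathbf d_t$ form a Chebyshev system in $\R^{m-1}$. Let $\varepsilon_k'$ be its quantities for the $1$-norm, so that $\varepsilon'_k=1$ if $m=2$.

For $J_k\subset I$, let $y'_k,\dots,y'_{k+m-2}$ attain $\varepsilon_k'$, scaled so that $\max|y'_t|=1$ and extended by zero. Put $y_t=(y'_{t-1}-y'_t)/\xi_i(t)$ for $t\in J_k$. Then $\sum|y_t|\ge1$, and summation by parts gives
\[
\sum_{t\in J_k}y_t\bg_t=\sum_{j\ne i}\Bigl(\sum_ty_t'\mathbf d_t\Bigr)_j\,\bg_{p_j}.
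\]
Hence $\varepsilon_k\le\varepsilon_k'\omega_k$ with $\omega_k=\sum_{t=k}^{k+m-2}\|\mathbf d_t\|_1$. By \eqref{eq:var}, $\sum_k\omega_k\le2(m-1)^2$. This settles $m=2$. For $m\ge3$, H\"older's inequality gives
\[
\sum_{J_k\subset I}\varepsilon_k^{\frac1{m-1}}\le\Bigl(\sum_k(\varepsilon_k')^{\frac1{m-2}}\Bigr)^{\frac{m-2}{m-1}}\Bigl(\sum_k\omega_k\Bigr)^{\frac1{m-1}},
\]
and the first sum on the right is at most $C_{m-1}$.
\end{proof}

\begin{thm}\label{thm:order}
For each $m\ge1$ there are $c,C>0$, depending only on $m$, such that for all $n>m$:
\begin{itemize}
\item[(i)] every space $G$ of dimension $m$ has $L(G)\ge c\,n^{m-1/2}$;
\item[(ii)] the polynomial loads have $L(G)\le C\,n^{m-1/2}$;
\item[(iii)] the sine loads have $c\,n^{2m-1/2}\le L(G)\le C\,n^{2m-1/2}$.
\end{itemize}
\end{thm}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:loads} and Theorem~\ref{thm:exact}.

For (i) we may assume that $G$ is a Chebyshev space. The rows $\bg_k$ of $Q$ satisfy $\sum|\bg_k|^2=m$. For $m=1$ this gives $\gamma_1(G)\le n^{-1/2}$. For $m\ge2$, apply Lemma~\ref{lem:curve} with the Euclidean norm, and put $n'=n-m+1\ge n/m$. Each of the inequalities
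\[
\varepsilon_k\le(3C_m/n')^{m-1},\qquad\sum_{t\in J_k}|\bg_t|^2\le3m^2/n'
\]
fails for at most a third of the $n'$ windows, so both hold for some $k$. For this $k$, the Cauchy--Schwarz inequality gives
\[
\gamma_m(G)\le\varepsilon_k\Bigl(\sum_{t\in J_k}|\bg_t|^2\Bigr)^{1/2}\le C\,n^{1/2-m}.
\]

For the lower bound in (iii), fix a unit vector $y$ supported in $\{1,\dots,m\}$ with $\sum_ky_kk^{2i-1}=0$ for $i=1,\dots,m-1$. By Taylor's formula, $|\sum_ky_k\sin(l\pi t_k)|\le Cn^{1-2m}$ for $l\le m$. The sine loads are orthogonal with squared norm $(n+1)/2$, so $\gamma_m(G)\le Cn^{1/2-2m}$. In both cases Theorem~\ref{thm:exact} completes the proof.
\end{proof}

\subsection{Resolved Layers}
The coefficients behind these lower bounds vary on the scale $h$. For thick layers the dependence on $h$ disappears.

\begin{thm}\label{thm:thick}
Suppose that $\Gamma$ consists of layers of at least $\ell$ segments on which $a_k$ is constant, and that $\beta_k\le6\max(a_{k-1},a_k)$ for all $k$. Let $\eta=\ell h/H$, and let $G$ and $\nu$ be as in Lemma~\ref{lem:loads}. Then, whatever the values on the layers, $\mathrm{NSHEM}(G,\frac12)$ satisfies
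\[
\lambda_{m+1}\sigma_\Gamma\le(576\,m^3/\eta)^{\nu+1/2}.
\]
\end{thm}
The condition on $\beta_k$ holds whenever $\alpha$ is constant on each square of the mesh.
\begin{proof}
We have $\lambda_m\le5m^2/\ell^2$. For $m<\ell$ this follows by testing with the first $m$ discrete sines on $\ell$ segments of one layer, and for $m\ge\ell$ from $\lambda_m\le2$.

Let $s\in U_m$ with $|s|_B=1$, and put $y=B^{1/2}s$. Given $k$, choose $\ell$ consecutive nodes, including $x_k$, in the closed layer with the value $\max(a_{k-1},a_k)$. Averaging $s_k^2\le2s_i^2+2(s_k-s_i)^2$ over these nodes $x_i$ gives
\[
y_k^2\le12\bigl(\ell^{-1}+\ell\,|s|_A^2\bigr)\le12\bigl(\ell^{-1}+\ell\lambda_m\bigr)\le72m^2/\ell .
\]
Put $\varepsilon=\eta/(576m^3)$. In \eqref{eq:test}, which applies by (F1), at most $4m\varepsilon(n+1)=\ell/(144m^2)$ indices have $d_k<\varepsilon$. They carry at most half of $|y|^2=1$. Over the other indices, $\sum|y_k|\ge\frac12(\ell/(72m^2))^{1/2}$. Hence $|P_Gy|\ge\varepsilon^{\nu+1/2}$, and \eqref{eq:u2} holds with this value of $\gamma$.
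\end{proof}

\section{Conclusion}

The agreement between NSHEM and SHEM reported in \cite{GLR} does not extend to general coefficients. With sine loads and fixed $H/h$, the contrast drops out of the bound for two materials. With three materials the condition number can grow like the cube root of the contrast, and under the eigenvalue condition of Corollary~\ref{cor:main} it grows no faster.

Replacing $Bg$ by $B^{1/2}g$ removes this growth at essentially no cost, and no other nonnegative power does so. With this weight and $m$ loads, the loss in the interface constant is finite exactly for Chebyshev spaces, and polynomials give its optimal order in $H/h$.

Our results are for uniform meshes in two dimensions, and we have made no numerical experiments. We have not determined the sharp dependence of the condition number itself on $H/h$, nor the optimal loss against SHEM$_m$ when more than $m$ loads are allowed.

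\end{document}
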